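# Exponentially Weak Dependencies Can Prevent Approximation by a Sparse Dependency Graph

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lampert, Ralaivola and Zimin showed that nearly independent bounded random variables can be coupled closely to independent ones. We show that this does not extend from the edgeless graph to sparse dependency graphs. For $1\le D\le cn/\log n$ and $0<\gamma\le1$, we construct $n$ binary variables whose dependency graph, thresholded at $\gamma$, is a matching. They lie at mean distance at least $c\gamma^{CD/n}$ from every family with an exact dependency graph of maximum degree $D$, where $c,C$ are absolute constants. Thus the error need not vanish even at $\gamma=e^{-n/D}$. An upper bound shows that the exponent $n/D$ is optimal up to a factor $O(\log 2D)$. In a second example, on a graph of bounded degree, any two non-adjacent sets of variables are exponentially close to independent, yet no nearby family has that same graph as an exact dependency graph.

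**Keywords:** dependency graphs, weak dependence, coupling, lower bounds.

## 1 Introduction

Let $X=(X_1,\dots,X_n)$ be random variables with values in $[0,1]$. A standard way to handle weak dependencies among them is to pass to a nearby family $X^*$ in which those dependencies are absent. We measure the cost by
$$\bar d(X,X^*)=\frac1n\sum_{i=1}^n\mathbb E|X_i-X_i^*|.$$
The Approximation Theorem of Lampert, Ralaivola and Zimin [15] is a result of this kind. Suppose the $\alpha$-dependence of each variable on all the others is at most $\gamma$. Their construction gives independent copies with $\mathbb P[|X_i-X_i^*|>\lambda]\le18\gamma/\sqrt\lambda$, and hence
$$\bar d(X,X^*)\le36\gamma. \tag{1}$$

When some dependencies are strong, they record these in a *thresholded dependency graph* and apply their theorem to each color class. The exact dependency graph that this guarantees is complete multipartite, so even a perfect matching becomes a graph of degree $n/2$. That suffices for Janson's inequality [14], which needs only a small chromatic number. It does not suffice for tools that need small degrees, such as the local lemma [10] or normal approximation [2]. The natural improvement would be an approximation theorem that keeps the graph sparse, even at the price of a factor polynomial in $n$.

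We show that there is no such theorem. Let $\mathcal E_\Delta(n,D,\gamma)$ be the worst-case error of the best approximation when $X$ has a $\gamma$-thresholded graph of maximum degree at most $\Delta$ and $X^*$ may have any exact dependency graph of maximum degree at most $D$. For $1\le\Delta\le D\le cn/\log n$ and $0<\gamma\le1$ we prove
$$c\,\gamma^{CD/n}\ \le\ \mathcal E_\Delta(n,D,\gamma)\ \le\ 12D\,\gamma^{D/(32\Delta n)}. \tag{2}$$
For fixed $D\ge\Delta\ge1$, the error therefore vanishes if and only if $\log(1/\gamma)/n\to\infty$. For $\Delta=0$, by (1), it vanishes as soon as $\gamma\to0$. If $\gamma$ is a fixed negative power of $n$, then even degree of order $n/\log n$ does not suffice to approximate a matching.

We give two further examples. One shows that, when the graph has to be kept, the obstruction persists if near independence is assumed for all pairs of non-adjacent sets. The other shows that the sets of a soft fractional cover cannot always be made independent by a single approximation.

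Section 2 discusses earlier work and Section 3 states the main results. Section 4 develops the construction, Sections 5 and 6 prove the lower and upper bounds, and Section 7 treats fractional covers. Two combinatorial lemmas are proved in the appendix.

## 2 Related work

The Approximation Theorem of [15] iterates a coupling of Bradley [4]. Dehling [6] showed that coupling under $\alpha$-dependence fails for Hilbert-space-valued variables. Our obstruction is different, since our variables are binary and their weak dependencies are small in total variation. The lower bound in [15, Theorem 4] concerns tails of sums, and its example is within $2n\gamma$ of independence in total variation. We know of no earlier lower bound for approximation by sparse dependency graphs.

The closest related question is whether almost non-signaling strategies can be made exactly non-signaling. Positive results, with losses that depend on the game or on the number of players, appear in [5, 12, 16]. The three-player example discussed in [16] already uses the idea that an exact strategy must answer a question that is never asked. We need this idea to force changes in a constant fraction of the coordinates, whichever sparse graph the approximation uses. Lemma 2 is akin to the link between data missing completely at random and compatibility of marginals [3].

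Our local distributions come from the work of Grigoriev [11] and Schoenebeck [20] on parity equations. The second example uses the complexes behind the locally testable codes of Dinur, Evra, Livne, Lubotzky and Mozes [7] and of Panteleev and Kalachev [18]. The local correction argument in the appendix is adapted from [7]; see also [9]. Hard parity systems were built from high-dimensional expanders in [8, 13]. Our upper bound projects onto linear constraints and then restores positivity by mixing, in the spirit of [1, 19].

## 3 Main results

For random vectors $Y,Z$, write
$$\alpha(Y|Z)=\sup_{A,B}\big|\mathbb P[Y\in A,Z\in B]-\mathbb P[Y\in A]\,\mathbb P[Z\in B]\big|.$$
In a graph, $N[A]$ denotes the set $A$ together with its neighbors.

**Definition 1 (Dependency graphs).** Let $G$ be a graph on $[n]$.

- $G$ is a *$\gamma$-dependency graph* for $X$ if $\alpha(X_i|X_{[n]\setminus N[i]})\le\gamma$ for all $i$.
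- It is an *exact* dependency graph if this holds with $\gamma=0$.
- It is a *strong* $\gamma$-dependency graph if $\alpha(X_A|X_B)\le\gamma$ for all disjoint $A,B$ joined by no edge.

The first two notions are those of [15]. In the lower bounds, $X^*$ is any real random vector coupled with $X$ in any way, and its marginals are unrestricted. The letters $c,C$ denote positive absolute constants, which we have not optimized.

**Theorem 1.** *Let $n\ge2$, $1\le D\le cn/\log n$ and $0<\gamma\le1$. There is a random vector $X\in\{0,1\}^n$ that has a matching as a $\gamma$-dependency graph and satisfies*
$$\bar d(X,X^*)\ge c\,\gamma^{CD/n}$$
*for every $X^*$ with an exact dependency graph of maximum degree at most $D$.*

The hypothesis on $X$ here controls only one variable at a time. The next result shows that controlling all sets does not remove the obstruction.

**Theorem 2.** *Let $n\ge C$ and $0<\gamma\le1$. There are a graph $G$ on $[n]$ of maximum degree at most $C$ and a random vector $X\in\{0,1\}^n$ with strong $\gamma$-dependency graph $G$ such that*
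$$\bar d(X,X^*)\ge c\,\gamma^{C/n}$$
*for every $X^*$ that has $G$ as an exact dependency graph.*

**Theorem 3.** *Let $0<\gamma\le1$, and let $X\in[0,1]^n$ have a $\gamma$-dependency graph $G$ of maximum degree $\Delta$. For an integer $1\le b\le n$, put $t=\lceil n/b\rceil$. There is an $X^*$ with the same marginals as $X$ such that*
$$\bar d(X,X^*)\le12b\,\gamma^{1/(t+2)}$$
*and $X^*$ has an exact dependency graph $G^*\supseteq G$ of maximum degree at most $2b(\Delta+1)$. For $b=1$ one can take $G^*=G$.*

Theorem 1 gives the lower bound in (2). For the upper bound, take $b=\max\{1,\lfloor D/(2\Delta+2)\rfloor\}$. Then $D/(8\Delta)\le b\le D$ and $t+2\le4n/b$.

We do not know whether the prefactor $D$ in (2) is needed, or whether Theorem 2 remains true when edges may be added to $G$.

## 4 From parity equations to random variables

We start from equations that can be solved consistently on all small sets of unknowns but are far from solvable as a whole. The family $X$ reveals a local solution on a sparse random set. It runs into trouble only when that set is large, which is exponentially unlikely. Exact independence, however, lets us condition on everything being revealed, and this would produce a nearly perfect global solution.

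### 4.1 Parity systems

A *parity system* consists of a finite set $V$ of sites, a finite set $F$ of equations, a linear map $\partial:\mathbb F_2^F\to\mathbb F_2^V$ and a vector $\beta\in\mathbb F_2^F$. Equation $f$ reads $\langle\partial1_f,z\rangle=\beta_f$, where $z\in\mathbb F_2^V$. Its *scope* is the support of $\partial1_f$. We write $|\cdot|$ for Hamming weight.

**Definition 2.** Let $K,L\ge1$.

- The system is *$(K,L)$-expanding* if $|w|\le K|\partial w|$ whenever $|w|\le L$. The vectors $\partial w$ with $|w|\le L$ are then called *derivable*.
- It is *$(\delta,\eta)$-frustrated* if, for every $I\subseteq V$ with $|I|\ge\delta|V|$, every $z$ violates at least $\eta|F|$ equations with scope in $I$.
- A graph $H$ on $V$ *splits it at level $k$* if the following holds. Whenever $y_1,y_2$ have disjoint supports joined by no edge, and $y_1+y_2$ is derivable of weight at most $k$, both $y_1$ and $y_2$ are derivable.

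The complete graph splits every system. The appendix constructs the two systems that we use.

### 4.2 Revealing a local solution

Given binary pairs $(U_v,W_v)$, we call an equation *exposed* if $U_v=1$ throughout its scope and $W$ violates it.

**Lemma 1.** *Take a $(K,L)$-expanding system, an integer $1\le k\le\min\{|V|,L/(2K)\}$ and $0<\gamma\le1$. Put*
$$\pi=\frac{k}{9|V|}\,\gamma^{1/k}. \tag{3}$$
*There are binary random variables $(U_v,W_v)_{v\in V}$ with the following properties.*

1. *$\mathbb P[U_v=1]$ is the same for all $v$ and is at least $\pi/4$.*
2. *No equation is ever exposed.*
3. *Each $W_v$ is a fair bit independent of the collection of all other pairs. Each $U_v$ has $\alpha$-dependence at most $\gamma$ on that collection.*
4. *If $H$ splits the system at level $k$, then the graph $G_H$ with edges $U_vW_v$ for $v\in V$ and $W_uW_v$ for $uv\in H$ is a strong $\gamma$-dependency graph.*

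*Proof.* For $S\subseteq V$ with $|S|\le k$, let
$$\mathcal W_S=\{w:\ |w|\le L,\ \operatorname{supp}\partial w\subseteq S\}.$$
Its members have weight at most $Kk\le L/2$, so it is a subspace. By expansion, $\partial$ is injective on it. Hence the equations $\langle\partial w,z\rangle=\langle\beta,w\rangle$, $w\in\mathcal W_S$, have a solution in $\mathbb F_2^S$. Let $\mu_S$ be uniform on the solutions.

For $y$ supported in $S$, the mean of $(-1)^{\langle y,z\rangle}$ under $\mu_S$ is $(-1)^{\langle\beta,w\rangle}$ if $y=\partial w$ with $|w|\le L$. It is zero if $y$ is not derivable. These Fourier coefficients do not depend on $S$, which gives two facts.

- (a) If $S'\subseteq S$, then $\mu_{S'}$ is the marginal of $\mu_S$.
- (b) If $H$ splits the system at level $k$, and $S_1,S_2$ are disjoint and non-adjacent with $|S_1\cup S_2|\le k$, then $\mu_{S_1\cup S_2}=\mu_{S_1}\otimes\mu_{S_2}$.

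For (b), note that for $y_i$ supported in $S_i$, the sum $y_1+y_2$ is derivable exactly when both terms are, and then the signs multiply.

Let $T$ contain each site independently with probability $\pi$. Then
$$\mathbb P[|T|\ge k]\le(e|V|\pi/k)^k\le\gamma/3. \tag{4}$$
Put $S=T$ if $|T|\le k$, and $S=\emptyset$ otherwise. Draw $Z_S$ from $\mu_S$ and put $Z_v=0$ outside $S$. With fresh independent fair bits $\xi_v$, define
$$U_v=\xi_v\,\mathbb I[v\in S],\qquad W_v=Z_v+\xi_v+1\pmod2.$$
We have $\mathbb P[U_v=1]=\frac\pi2\,\mathbb P[\mathrm{Bin}(|V|-1,\pi)<k]$, so (4) gives Property 1. If $U_v=1$, then $v\in S$ and $W_v=Z_v$. Since $Z_S$ satisfies every equation with scope in $S$, Property 2 follows.

For Property 4, let $A,B$ be disjoint and non-adjacent in $G_H$. No site has variables in both sets. Let $A'$ and $B'$ be the sets of sites whose $W$-variable lies in $A$ and in $B$, respectively. They are non-adjacent in $H$.

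Consider a second experiment in which $S=T$ always. Draw $Z$ on $T\cap A'$ from $\mu_{T\cap A'}$ and, independently, on $T\cap B'$ from $\mu_{T\cap B'}$. Use zeros on either set if it has more than $k$ elements, and at all other sites. In this experiment the variables in $A$ are independent of those in $B$. Given any $T$ with $|T|\le k$, facts (a) and (b) show that the two experiments produce the same law on $A\cup B$. By (4), the original law is within total variation $\gamma/3$ of a product law. It is therefore within $\gamma$ of the product of its own marginals on $A$ and $B$.

Finally, $\xi_v$ enters no other pair, which proves Property 3 for $W_v$. For $U_v$, apply Property 4 with $H$ complete. ∎

### 4.3 What exact independence forces

For a $(\delta,\eta)$-frustrated system with scopes of size at most $r$, set
$$\theta=\frac{\eta}{2r}\Big(\frac\pi8\Big)^r\le\frac\pi8. \tag{5}$$

**Lemma 2.** *In such a system, let $|I|\ge\delta|V|$ and let $(U_v^*,W_v^*)_{v\in I}$ be binary. Suppose each $U_v^*$ is independent of the collection of the other pairs, and $p_v=\mathbb P[U_v^*=1]\ge\pi/8$. Then some equation with scope in $I$ is exposed with probability at least $2r\theta$.*

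*Proof.* Let $J\subseteq I$ and let $E$ be an event determined by $W_J^*$. Removing the conditions $U_v^*=1$, $v\in I\setminus J$, one at a time gives
$$\mathbb P[U_I^*\equiv1,\,E]=\mathbb P[U_J^*\equiv1,\,E]\prod_{v\in I\setminus J}p_v.$$
In particular $\mathbb P[U_I^*\equiv1]=\prod_{v\in I}p_v>0$. Writing $\nu=\mathbb P[\,\cdot\mid U_I^*\equiv1]$, we obtain
$$\mathbb P[U_J^*\equiv1,\,E]=\nu(E)\prod_{v\in J}p_v.$$
By frustration and averaging, some equation with scope $J\subseteq I$ is violated with $\nu$-probability at least $\eta$. It is exposed with probability at least $\eta(\pi/8)^r$. ∎

## 5 Lower bounds

In both proofs we first round $X_i^*$ to $\mathbb I[X_i^*\ge1/2]$. This preserves exact dependency graphs. For each pair of variables, let $M_v$ be the event that the rounded pair differs from the original one. Then
$$\sum_v\mathbb P[M_v]\le2n\,\bar d(X,X^*). \tag{6}$$

### 5.1 Matchings

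**Lemma 3.** *For every power of two $\ell\ge2^{25}$ there is a system on $\ell$ sites, with scopes of size at most $5$, that is $(1,2^{-24}\ell)$-expanding and $(1/2,2^{-7})$-frustrated.*

An approximation could defeat one fixed copy of this system by adding edges between its sites. We therefore place many copies at random and encode their positions in further variables. The exact graph cannot depend on the placement, so most sites have no neighbor in their own copy.

*Proof of Theorem 1.* Let $m=2^h$ be the largest power of two with $4m\le n$. Let $\ell$ be the largest power of two with $\ell\le m/(16D)$, and put $s=16h$. If $c$ is small enough, the assumption on $D$ ensures that these numbers exist and that
$$\ell\ge2^{25},\qquad 2D(s+\ell)/m\le1/4. \tag{7}$$
Use the system of Lemma 3 with $k=2^{-25}\ell\ge2^{-33}n/D$ and $r=5$. By (3) and (5), $\theta$ is an absolute constant times $\gamma^{5/k}$. It suffices to prove $\bar d(X,X^*)>\varepsilon$, where $\varepsilon=\theta/2176$.

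*The family.* Identify the field $\mathbb F$ of order $m$ with $\mathbb F_2^h$, and fix an additive subgroup $\Lambda$ of order $\ell$. For every $x\ne0$, fix a copy of the system on each coset of $x\Lambda$. Draw $\omega$ uniformly from $\mathbb F\setminus\{0\}$. Given $\omega$, generate:

- *data pairs* $(U_v,W_v)_{v\in\mathbb F}$, by applying Lemma 1 independently on each coset of $\omega\Lambda$;
- *tag pairs* $(Y_j,\,Y_j+\langle\omega,j\rangle)_{j\in\mathbb F}$, where the $Y_j$ are fresh independent fair bits and addition is modulo 2.

The remaining $n-4m$ variables are zero.

Each $W_v$ and each tag variable is independent of everything outside its pair. Given $\omega$, the variable $U_v$ has $\alpha$-dependence at most $\gamma$ on everything outside its pair. Its marginal does not depend on $\omega$, so this bound survives averaging over $\omega$. Hence the pairs form a $\gamma$-dependency graph.

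Suppose now that $X^*$ has an exact dependency graph $G^*$ of maximum degree at most $D$, and that $\bar d(X,X^*)\le\varepsilon$. Since $n<8m$, inequality (6) bounds the average mismatch probability by $16\varepsilon$, both among data pairs and among tag pairs.

*Recovering $\omega$ from few tags.* Choose $j_1,\dots,j_s\in\mathbb F$ independently and uniformly. With probability at least $1/2$, the mismatch probabilities of these tag pairs sum to at most $32s\varepsilon$. By Hoeffding's inequality, except with probability $me^{-s/8}<1/2$, every $x\ne0$ has $\langle x,j_a\rangle=1$ for more than $s/4$ indices $a$. Fix a choice with both properties.

Read the parities of the chosen pairs in the rounded $X^*$. Let $\omega^*\ne0$ be the element for which $(\langle\omega^*,j_a\rangle)_a$ is closest to this string, with ties broken by a fixed rule. If $\omega^*\ne\omega$, then at least $s/8$ of the parities are wrong. Therefore
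$$\mathbb P[\omega^*\ne\omega]\le256\varepsilon.$$

*Finding a usable copy.* For a value $x$ of $\omega^*$ with positive probability, call a site $v$ *bad* if at least one of the following holds:

- (i) $G^*$ joins its pair to a chosen tag pair or to another data pair in $v+x\Lambda$;
- (ii) $\mathbb P[M_v]>\theta$;
- (iii) $\mathbb P[M_v\cup\{\omega\ne x\}\mid\omega^*=x]>\theta$.

Take $x=\omega^*$ and, independently, a uniform $v$. At most $2Ds$ data pairs are joined to a chosen tag pair. Each pair is joined to at most $2D$ others, and a fixed $u\ne v$ lies in $v+\omega\Lambda$ with probability $(\ell-1)/(m-1)\le\ell/m$. By (7), case (i) has probability at most $1/4+256\varepsilon$.

By Markov's inequality, (ii) and (iii) have probabilities at most $16\varepsilon/\theta$ and $272\varepsilon/\theta$. The total is at most $1/4+544\varepsilon/\theta=1/2$. So for some $x$, some coset of $x\Lambda$ contains a set $I$ of at least $\ell/2$ sites that are not bad.

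*The contradiction.* For $v\in I$, case (i) fails, so $U_v^*$ is independent of the vector formed by $\omega^*$ and the other pairs in $I$. Conditioning on $\omega^*=x$ thus preserves both its independence from those pairs and its marginal. Since (ii) fails, $\mathbb P[U_v^*=1]\ge\pi/4-\theta\ge\pi/8$.

By Lemma 2, some equation of this copy, with scope $J\subseteq I$, is exposed with conditional probability at least $10\theta$. By Property 2 of Lemma 1, it can be exposed only if $\omega\ne x$ or if $M_v$ occurs for some $v\in J$. The scope is nonempty by expansion, and (iii) fails on it, so this has conditional probability at most $5\theta$. This is a contradiction. ∎

### 5.2 Strong dependency graphs

For Theorem 2 the local distributions must factorize along a sparse graph.

**Lemma 4.** *There are absolute constants $a>0$, $\delta<1$ and $r,K,\Delta_0$ such that, for all large $n$, some parity system has the following properties:*

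- *$an\le|V|\le n/2$, and all scopes have size at most $r$;*
- *it is $(K,L)$-expanding for some $L$ with $an\le L\le|V|$;*
- *it is $(\delta,1/16)$-frustrated;*
- *a graph $H$ of maximum degree at most $\Delta_0$ splits it at level $k=\lfloor L/(2K)\rfloor$.*

*Proof of Theorem 2.* Apply Lemma 1 to this system. Let $G$ be $G_H$, padded with isolated constant variables. It is a strong $\gamma$-dependency graph of maximum degree at most $\Delta_0+1$.

Suppose $G$ is exact for $X^*$, and let $I=\{v:\mathbb P[M_v]\le\theta\}$. The only neighbor of $U_v^*$ is $W_v^*$, and $\mathbb P[U_v^*=1]\ge\pi/8$ for $v\in I$. By Property 2, each equation with scope in $I$ is exposed with probability at most $r\theta$. Lemma 2 therefore forces $|I|<\delta|V|$, and (6) gives
$$\bar d(X,X^*)\ge(1-\delta)a\theta/2.$$
Since $k\ge cn$, formulas (3) and (5) give $\theta\ge c\gamma^{C/n}$. ∎

## 6 Upper bound

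*Proof of Theorem 3.* Let $q=\lfloor\gamma^{-1/(t+2)}/(3b)\rfloor$. If $q=0$, the claimed bound exceeds one and independent copies suffice. Assume $q\ge1$.

Partition $[n]$ into blocks $B_1,\dots,B_t$ of size at most $b$, and put $N_g=N[B_g]$. Let $G^*$ join each $i\in B_g$ to all other vertices of $N_g$. Each $N_g$ has at most $b(\Delta+1)$ elements, and each vertex lies in at most $\Delta+1$ of these sets. This gives the degree bound. For $b=1$ we get $G^*=G$.

*Discretization.* Let $Q_i$ be the quantile function of $X_i$. Write $X_i=Q_i(\zeta_i)$, where $\zeta_i$ is uniform on $(0,1)$ and is a function of $X_i$ and its own independent randomness. Put $Y_i=\lfloor q\zeta_i\rfloor\in\mathbb Z_q$. Conditioning on the extra randomness shows that $G$ is a $\gamma$-dependency graph for $Y$.

Let $f$ be the mass function of $Y$, and let $\|\cdot\|$ be the $\ell^1$ norm. Let $E_J$ average a function over the coordinates in $J$. For $i\in B_g$, define
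$$P_i=(\mathrm{Id}-E_i)E_{N_g\setminus\{i\}}.$$
A mass function is annihilated by $P_i$ exactly when coordinate $i$ is uniform and independent of the coordinates outside $N_g$. Moreover,
$$\|P_if\|=\sum_{a\in\mathbb Z_q}\sum_y\Big|\mathbb P[Y_i=a,Y_{N_g^c}=y]-\tfrac1q\mathbb P[Y_{N_g^c}=y]\Big|\le2q\gamma.$$

*Projection.* The $P_i$ are commuting idempotents of norm at most 2, and $P_iP_j=0$ for distinct $i,j$ in one block. Set $R_g=\sum_{i\in B_g}P_i$ and $f'=\prod_g(\mathrm{Id}-R_g)f$. Then $f'$ sums to one and $P_if'=0$ for all $i$. Telescoping gives
$$\|f-f'\|\le\sum_{g=1}^t(1+2b)^{g-1}\,2bq\gamma\le q(3b)^t\gamma.$$

*Restoring positivity.* Let $u$ be the sum of the translates of $|f-f'|$ by the $q^t$ vectors of $\mathbb Z_q^n$ that are constant on each block. For $i\in B_g$, the function $E_{N_g\setminus\{i\}}u$ is invariant under translation by $1_{B_g}$ and does not depend on the other coordinates of $B_g$. It is thus constant in coordinate $i$, so $P_iu=0$.

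Since $f'+u\ge f$, the function $f^*=(f'+u)/(1+\|u\|)$ is a mass function annihilated by every $P_i$. It satisfies $f^*\ge f/(1+\|u\|)$. We can therefore couple $Y^*\sim f^*$ to $Y$ with
$$\mathbb P[Y^*\ne Y]\le\|u\|\le q^{t+1}(3b)^t\gamma\le1/q.$$

Put $X_i^*=Q_i((Y_i^*+\zeta_i')/q)$, with fresh independent uniform variables $\zeta_i'$. This family has the required marginals and has $G^*$ as an exact dependency graph. When $Y^*=Y$, the difference $|X_i-X_i^*|$ is at most the oscillation of $Q_i$ on the cell $(Y_i/q,(Y_i+1)/q)$. These $q$ oscillations sum to at most one. Hence $\bar d(X,X^*)\le2/q\le12b\gamma^{1/(t+2)}$. ∎

## 7 Fractional covers

The proof of [15, Theorem 3] makes a separate copy of a variable for every set of the cover that contains it. The following example shows that one common copy can be almost as far from $X$ as an independent sample. Its sets, with weights $1/2$, form a soft fractional cover at threshold $1/M$ in the sense of [15].

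**Proposition 1.** *For every integer $M\ge2$ there are a family $X$ of fair bits and a collection of index sets, with each index in exactly two sets, such that:*

1. *within each set, every variable has $\alpha$-dependence at most $1/M$ on the others;*
2. *every $[0,1]$-valued $X^*$ that is independent on each set satisfies $\bar d(X,X^*)\ge\frac12-\frac1{2M}$.*

*Proof.* Index the variables by the $n=d2^{d-1}$ edges of the cube $\mathbb F_2^d$, where $d=M^4$. The sets are the stars of the vertices. On the cycle $\mathbb Z_{2M}$, let $\tau(j)=\operatorname{dist}(j,0)-M/2$.

Draw $s\in\mathbb F_2^d$ and $\varphi\in\mathbb Z_{2M}$ independently and uniformly, and put $\psi_x=\varphi+|x+s|$. For an edge $e=xy$ with $|x|$ even, set
$$\sigma_e=\tau(\psi_x)-\tau(\psi_y)\in\{\pm1\},\qquad X_e=(1+\sigma_e)/2.$$
Shifting $\varphi$ by $M$ negates all the signs, so they are fair.

For fixed $x$, the phase $\psi_x$ is uniform and independent of $s$. Given any value of $\psi_x$ other than $0$ and $M$, the sign in direction $j$ at $x$ is a fixed sign times $(-1)^{s_j}$. These signs are independent and fair. The two exceptional values have total probability $1/M$, which proves the first claim.

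Put $\tilde X_e=X_e^*-\mathbb EX_e^*$. Since $|X_e-X_e^*|=X_e-\sigma_eX_e^*$, and the sum over a star has variance at most $d/4$,
$$n\Big(\frac12-\bar d(X,X^*)\Big)=\sum_x(-1)^{|x|}\,\mathbb E\Big[\tau(\psi_x)\sum_{e\ni x}\tilde X_e\Big]\le2^d\cdot\frac M2\cdot\frac{\sqrt d}2=\frac n{2M}.\qquad∎$$

## Appendix

*Proof of Lemma 3.* This is the usual random construction. Take $2^{10}\ell$ independent equations. For each, draw five independent uniform sites, let $\partial1_f$ be the sum of their unit vectors, and let $\beta_f$ be a fair bit.

A set of $t$ equations involves $5t$ draws. If at most $2t$ draws repeat an earlier one, then at least $t$ sites occur exactly once, so the sum of the equations has weight at least $t$. More than $2t$ repeats occur with probability at most $2^{5t}(5t/\ell)^{2t}$. There are at most $(e2^{10}\ell/t)^t$ such sets, so expansion fails with probability at most
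$$\sum_{1\le t\le2^{-24}\ell}\big(800e\,2^{10}\,t/\ell\big)^t\le\sum_{t\ge1}4^{-t}=\tfrac13.$$

Now fix $z$ and a set $I$ with $|I|\ge\ell/2$. Each equation, independently, has scope in $I$ and is violated with probability at least $1/64$. By Chernoff's bound, fewer than $8\ell$ equations do so with probability at most $e^{-2\ell}$. There are at most $4^\ell$ pairs $(I,z)$, and $4^\ell e^{-2\ell}<1/2$. Both properties therefore hold with positive probability. ∎

For Lemma 4 we use two published results. For a linear code $C_0\subseteq\mathbb F_2^d$, let $C_0\otimes C_0$ be the set of matrices whose rows and columns all lie in $C_0$.

**Theorem A** ([7, Lemma 5.1 and Definition 2.8], for rate $15/16$). *There are $\kappa\in(0,1)$ and an integer $d_0$ such that, for every sufficiently large multiple $d$ of $d_0$, some linear code $C_0\subseteq\mathbb F_2^d$ has codimension at most $d/16$, minimum weight at least $\kappa d$, and the following property. If all rows of $M_1$ and all columns of $M_2$ lie in $C_0$, then some $M\in C_0\otimes C_0$ satisfies*
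$$\kappa d\,\big(\#\{\text{rows where }M\ne M_1\}+\#\{\text{columns where }M\ne M_2\}\big)\le|M_1+M_2|. \tag{8}$$

**Theorem B** (a consequence of Selberg's theorem; see [17, Section 4.4]). *The Cayley graphs of $\mathrm{SL}_2(\mathbb F_p)$ with generators $\left(\begin{smallmatrix}1&\pm1\\0&1\end{smallmatrix}\right)$, $\left(\begin{smallmatrix}1&0\\\pm1&1\end{smallmatrix}\right)$ have a spectral gap bounded below uniformly over primes $p$.*

*Proof of Lemma 4.* Let $\Gamma=\mathrm{SL}_2(\mathbb F_p)$. Add four copies of the identity to the generators, form all products of a large fixed length, and repeat this list a suitable fixed number of times. We obtain a symmetric multiset $g_1,\dots,g_d$, where $d$ is an absolute constant admissible in Theorem A. Its left and right averaging operators have norm at most $\kappa/4$ on functions of mean zero. Let $\mathsf P$ be a parity-check matrix for $C_0$ with $\rho$ rows, where $1\le\rho\le d/16$.

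*The system.* We use the four-partite form of the left-right Cayley complex. Its vertices are $\Gamma\times\{0,1\}^2$. For $t\in\{0,1\}$, a left edge with label $i$ joins $(x,0t)$ to $(g_ix,1t)$, and a right edge with label $j$ joins $(x,t0)$ to $(xg_j,t1)$. Edges with different labels are distinct.

The set of faces is $F=\Gamma\times[d]^2$. The face $(x,i,j)$ has corners
$$(x,00),\quad(g_ix,10),\quad(g_ixg_j,11),\quad(xg_j,01),$$
joined by two left edges labeled $i$ and two right edges labeled $j$. The faces at any vertex form a $d\times d$ array indexed by $(i,j)$. Its rows correspond to the left edges at that vertex and its columns to the right edges.

For $w\in\mathbb F_2^F$, let $w|_e\in\mathbb F_2^d$ be its restriction to the faces containing the edge $e$. Place $\rho$ sites on each edge and define
$$(\partial w)(e)=\mathsf P\,w|_e.$$
Then $|V|=4d\rho|\Gamma|\le|F|/4$. Every scope has size at most $4\rho\le d$, and every site lies in at most $d$ scopes. Let $H$ join two sites when their edges share a vertex. Its degrees are less than $4d\rho$.

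*Frustration.* For uniform $\beta$, a fixed $z$ violates at most $|F|/8$ equations with probability at most $e^{-9|F|/32}$. Since $2^{|F|/4}e^{-9|F|/32}<1$, we can fix $\beta$ so that every $z$ violates more than $|F|/8$ equations. Deleting at most $|V|/(4d)$ sites removes at most $|F|/16$ equations. The system is therefore $(1-\frac1{4d},\frac1{16})$-frustrated.

*An expansion estimate.* Let $\phi\ge0$ be a nonzero function on the vertices. Counting neighbors with multiplicity, we claim that
$$\sum_{u'\sim u}\phi(u')\ge\kappa d\,\phi(u)\ \text{ for all }u\quad\Longrightarrow\quad|\operatorname{supp}\phi|\ge\kappa|\Gamma|/2. \tag{9}$$
Multiply the hypothesis by $\phi(u)$ and sum over $u$. Applying the spectral bound between each of the four adjacent pairs of parts gives
$$\kappa d\|\phi\|_2^2\le2d\cdot\frac\kappa4\|\phi\|_2^2+\frac{d\|\phi\|_1^2}{|\Gamma|}.$$
The claim follows from $\|\phi\|_1^2\le|\operatorname{supp}\phi|\,\|\phi\|_2^2$.

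Suppose $\partial w=0$ and $w\ne0$. Let $\phi$ be the indicator of the vertices at which the array of $w$ is nonzero. Such an array lies in $C_0\otimes C_0$, so it has at least $\kappa d$ nonzero rows. Each of these leads to a neighbor with a nonzero array. Thus (9) applies, and since every face has four corners,
$$|w|\ge\kappa|\Gamma|/8. \tag{10}$$

*Filling.* Call $y\in\mathbb F_2^V$ *closed* if every vertex $u$ has an array $w_u$ with $\mathsf P\,w_u|_e=y(e)$ for all edges $e$ at $u$. We claim that
$$y\text{ closed},\ \ |y|<\frac{\kappa|\Gamma|}{16d}\quad\Longrightarrow\quad y=\partial w\text{ for some }w\text{ with }|w|\le6d^3|y|. \tag{11}$$

Choose $w_u=0$ wherever $y$ vanishes on all edges at $u$. At most $2|y|$ arrays are then nonzero. For $e=uu'$, put $t_e=w_u|_e+w_{u'}|_e\in C_0$, and call $e$ *disputed* if $t_e\ne0$. Initially at most $4d|y|$ edges are disputed.

While adding an element of $C_0\otimes C_0$ to a single array reduces the number of disputed edges, do so. This preserves the local equations and stops after at most $4d|y|$ steps. Let $\phi(u)$ be the final number of disputed edges at $u$.

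At a vertex $u$, let $M_1$ have as rows the vectors $t_e$ of the left edges. Let $M_2$ have as columns those of the right edges. If we added the matrix $M$ of Theorem A to $w_u$, the number of disputed edges at $u$ would become the expression in parentheses in (8). The process has stopped, so $\kappa d\,\phi(u)\le|M_1+M_2|$.

On any face $f$, the values $t_e(f)$ of its four edges sum to zero. A face on which $M_1$ and $M_2$ differ therefore has a disputed edge not containing $u$. That edge meets a neighbor $u'$ of $u$, and together with the edge of the face from $u$ to $u'$ it determines the face. Hence
$$\kappa d\,\phi(u)\le|M_1+M_2|\le\sum_{u'\sim u}\phi(u').$$
Since $|\operatorname{supp}\phi|\le8d|y|<\kappa|\Gamma|/2$, estimate (9) forces $\phi=0$. The arrays thus agree on every face and define a $w$ with $\partial w=y$. At most $(4d+2)|y|$ of them are nonzero, so $|w|\le6d^3|y|$. This proves (11).

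*Conclusion.* Put $K=6d^3$ and $L=\kappa|\Gamma|/(100d^4)$. If $|w|\le L$, then $\partial w$ is closed and has weight at most $dL$. By (11), $\partial w=\partial w'$ for some $w'$ with $|w'|\le K|\partial w|$. Now $|w+w'|\le7d^4L<\kappa|\Gamma|/8$, so $w=w'$ by (10). The system is therefore $(K,L)$-expanding.

Suppose $y_1+y_2$ is derivable of weight at most $k$, and the supports of $y_1,y_2$ are disjoint and non-adjacent in $H$. On the edges at any one vertex, $y_i$ equals either $y_1+y_2$ or zero. Hence $y_i$ is closed, and (11) gives $y_i=\partial w_i$ with $|w_i|\le Kk\le L$. So $H$ splits the system at level $k$.

Finally, take the largest prime $p$ for which $|V|\le n/2$. By Bertrand's postulate, $|V|$ and $L$ are at least a constant multiple of $n$. ∎
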